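\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Luk}{\text{\textbf{\L}}}
\newcommand{\Gog}{\mathbf{\Pi}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RatL}{[0,1]_{\mathbb{Q}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\RFAL}{\mathrm{RFAL}}
\newcommand{\sh}{\mathbin{\triangleright}}

\begin{document}

\title{Pavelka-complete extensions of\\ rational fuzzy attribute logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Rational fuzzy attribute logic has a finitary Pavelka-complete calculus over
  the product algebra, although product logic with rational constants has none.
  We determine, for every continuous t-norm, which connectives can be added to
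  the two sides of its if-then rules without losing this property. For the
  \L ukasiewicz t-norm, they are the continuous ones. For the product t-norm,
  a set of connectives can be added if and only if its members are continuous
  and commute with one common shift $x\mapsto d\rightarrow x$, where $0<d<1$.
  Up to isomorphism, no other continuous t-norm admits such a calculus. Over
  the product algebra there is no maximal extension, but there is a largest one
  by connectives definable in Rational Product Logic, and we axiomatize it.
  Its only new monotone connectives are those obtained from disjunction and
  falsum. We also prove that least models of finite theories of the original
  logic are reached in finitely many steps over every left-continuous t-norm
  whose residuum is continuous in the second argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the connectives that graded if-then rules may contain if
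proofs are to remain finite. We start from the rational fuzzy attribute logic
(RFAL) of Vychodil~\cite{Vy}. Its formulas are implications between
conjunctions of statements ``$p$ holds to degree $a$ or more,'' where $p$ is
a propositional variable and $a$ is rational. A theory entails a formula to
some degree and proves it to some degree. A calculus is Pavelka complete if
the two degrees always agree.

Pavelka~\cite{Pav} showed that, for the full propositional language with
constants on the unit interval, a finitary calculus of this kind requires
a continuous residuum. Up to isomorphism, this leaves only the \L ukasiewicz
algebra. Accordingly, Rational Product Logic (R$\Pi$L) relies on an infinitary
rule~\cite{EGHN}. RFAL escapes this obstruction. It is finitary and Pavelka
complete over the product algebra, where it is a fragment of
R$\Pi$L~\cite[Theorem~2 and Remark~4(a)]{Vy}. It is natural to ask how far
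the fragment can be enlarged:
\begin{quote}
  Which connectives can be allowed in the antecedents and consequents of the
  rules so that a finitary Pavelka-complete calculus still exists?
\end{quote}
Continuity of the connectives is not enough. Over the product algebra,
consider the theory
\begin{align*}
  \{(\overline{a}\Rightarrow(p\otimes p))\Rightarrow q;\,
  a\text{ is rational and }0<a\leq 1\}.
\end{align*}
It forces $q=1$ whenever $p>0$, so it entails $p\Rightarrow q$ to degree $1$.
Each nonempty finite part has the models $p=\varepsilon$, $q=\varepsilon^2/a$,
where $a$ is its least constant and $\varepsilon$ is small. It therefore
entails $p\Rightarrow q$ only to degree $0$.

We answer the question for all continuous t-norms and arbitrary sets of
connectives (Theorem~\ref{th:main}). Over the product algebra, the answer is
a symmetry condition: the connectives must be continuous and must commute with
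a common shift $x\mapsto d\rightarrow x$, where $0<d<1$. A single $d$ is
enough, so connectives which are periodic on a logarithmic scale are allowed.
As a result, two connectives may be allowed separately but not together. For
connectives definable in R$\Pi$L, one shift forces all of them, and there is
a largest extension. Its monotone part is RFAL with disjunction and falsum,
which already defines every class of models that the whole extension defines
(Theorem~\ref{th:definable}). We give an explicit calculus for these logics
(Theorem~\ref{th:calculus}).

We then turn to finite theories. Rationality of the degrees and decidability
were proved in~\cite{Vy} for the \L ukasiewicz and product algebras. We obtain
rationality for all the structures covered by the completeness theorem
of~\cite{Vy}, and decidability for those whose operations are computable on
the rationals (Theorem~\ref{th:finite}).

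Additional connectives in Pavelka-style logics were studied by
Pavelka~\cite{Pav} and Freytes~\cite{Fr} over the \L ukasiewicz algebra, and by
Cintula~\cite{Ci} and Vidal, Godo, and Esteva~\cite{VGE} over other t-norms,
with infinitary rules. All these logics allow implications to be nested
freely, so Pavelka's obstruction applies to them. For attribute implications,
completeness over general infinite structures was obtained by infinitary rules
as well, see~\cite{KV} and the discussion in~\cite{Vy}. We know of no earlier
classification of the finitary extensions of RFAL. The links between
axiomatizability, compactness, and ultraproducts which we use are standard,
see~\cite{CK,Ge}. The main new step is to extract an exact symmetry from
compactness by comparing two limit homomorphisms.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:logic} defines the
extensions and states the main results, which are proved in
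Section~\ref{sec:proofs}. Section~\ref{sec:finite} deals with finite theories.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\LL=\langle[0,1],\wedge,\vee,\otimes,\rightarrow,0,1\rangle$ is
the residuated lattice of a left-continuous t-norm $\otimes$. Thus
$a\otimes b\leq c$ iff $a\leq b\rightarrow c$. The \L ukasiewicz algebra $\Luk$
has $a\otimes b=\max\{0,a+b-1\}$. The product algebra $\Gog$ has
$a\otimes b=ab$, and $a\rightarrow b=\min\{1,b/a\}$ for $a>0$.
If $\otimes$ is continuous, then either $\LL$ is isomorphic to $\Luk$ or
$\Gog$ by an increasing homeomorphism, or there is $u\in(0,1)$ such that
$a\otimes u=a$ for all $a\leq u$, see~\cite{KMP}. We write $\RatL$ for the
rationals in $[0,1]$. Following~\cite{Vy}, $\LL$ is \emph{rationally closed}
if $\RatL$ is closed under $\otimes$ and $\rightarrow$.

For $c\in[0,1]$, the \emph{shift} $\sigma_c$ is the map
$x\mapsto c\rightarrow x$. We apply it to tuples componentwise. Shifts are
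monotone and preserve infima, and
\begin{align*}
  x\leq\sigma_c(x),\qquad
  \sigma_c\circ\sigma_d=\sigma_{c\otimes d},\qquad
  a\leq\sigma_c(x)\ \text{ iff }\ c\leq\sigma_a(x).
\end{align*}
The completeness theorem of~\cite{Vy} assumes that $\LL$ is rationally closed
and that
\begin{align}
  \sigma_c\text{ is continuous for every }c\in[0,1].\tag{C}\label{eq:C}
\end{align}
Both $\Luk$ and $\Gog$ satisfy these assumptions.

A \emph{connective} is any map $f\colon[0,1]^k\to[0,1]$ with $k\geq1$. The
\emph{falsum} $\mathbf{0}$ is the unary connective with constant value $0$.
A connective is \emph{monotone} if it is nondecreasing in each argument.
It \emph{commutes with} $\sigma_c$ if
\begin{align*}
  f(c\rightarrow x_1,\ldots,c\rightarrow x_k)=c\rightarrow f(x_1,\ldots,x_k)
\end{align*}
for all $x_1,\ldots,x_k$. It is \emph{homogeneous} if it is continuous and
commutes with $\sigma_c$ for every $c\in(0,1]$. The connectives $\wedge$ and
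$\vee$ are always homogeneous, and so are the shifts if \eqref{eq:C} holds.
In $\Gog$, the falsum is homogeneous too.

We call a connective \emph{definable} if it is the truth function of a formula
of R$\Pi$L, i.e., if it is built from variables and rational constants by the
operations of $\Gog$. Such a connective is \emph{semialgebraic}: its graph is
a Boolean combination of sets given by polynomial inequalities. By the
Tarski--Seidenberg theorem, a subset of $\mathbb{R}$ which is first-order
definable from semialgebraic sets is a finite union of points and
intervals~\cite{BCR}.

\section{Rational fuzzy attribute logic with connectives}\label{sec:logic}

Let $\Var$ be a countably infinite set of variables and let $\F$ be a set of
connectives. The \emph{terms} of $\RFAL(\F)$ are built from variables by
forming
\begin{align*}
  s\wedge t,\qquad a\sh t\quad(a\in\RatL),\qquad
  f(t_1,\ldots,t_k)\quad(f\in\F).
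\end{align*}
Here $a\sh t$ abbreviates $\overline{a}\Rightarrow t$. An \emph{evaluation}
$e\colon\Var\to[0,1]$ gives each term $t$ a value $t(e)$, where
$(a\sh t)(e)=a\rightarrow t(e)$ and the other symbols denote themselves.
In particular, $0\sh t$ always has value $1$.

A \emph{formula} is an expression $s\Rightarrow t$ with terms $s$ and $t$,
and a \emph{theory} is a set of formulas. We put
$\|s\Rightarrow t\|_e=s(e)\rightarrow t(e)$. An evaluation is a \emph{model} of
a theory $\Sigma$ if it gives value $1$ to all members of $\Sigma$, and
\begin{align*}
  \|\varphi\|_\Sigma=
  \textstyle\bigwedge\{\|\varphi\|_e;\, e\text{ is a model of }\Sigma\}.
\end{align*}
If $\LL$ is rationally closed, every term of $\RFAL(\emptyset)$ is equivalent
to a conjunction of terms $a\sh p$, so $\RFAL(\emptyset)$ is the logic
of~\cite{Vy}.

A \emph{finitary calculus} is any set of pairs $\langle\Gamma,\varphi\rangle$,
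where $\Gamma$ is a finite theory and $\varphi$ is a formula. We write
$\Sigma\vdash\varphi$ if $\varphi$ can be obtained from $\Sigma$ by finitely
many applications of these rules. As in~\cite{Vy}, the provability degree is
\begin{align*}
  |s\Rightarrow t|_\Sigma=
  \textstyle\bigvee\{c\in\RatL;\,\Sigma\vdash s\Rightarrow c\sh t\}.
\end{align*}
The calculus is \emph{Pavelka complete} if
$|\varphi|_\Sigma=\|\varphi\|_\Sigma$ for all $\Sigma$ and $\varphi$. We call
$\RFAL(\F)$ \emph{axiomatizable} if it has a finitary Pavelka-complete
calculus. The set of rules is not required to be recursive.

The theorems of this section are proved in Section~\ref{sec:proofs}.

\begin{theorem}[classification]\label{th:main}
  Let $\otimes$ be continuous and let $\F$ be any set of connectives. Then
  $\RFAL(\F)$ is axiomatizable iff all members of $\F$ are continuous and one
  of the following holds:
  \begin{itemize}
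  \item[(i)] $\LL$ is isomorphic to $\Luk$;
  \item[(ii)] $\LL$ is isomorphic to $\Gog$, and there is $d\in(0,1)$ such
    that all members of $\F$ commute with $\sigma_d$.
  \end{itemize}
\end{theorem}

It follows that strong conjunction alone singles out the \L ukasiewicz
algebra, even though constants occur only in terms $a\sh t$ and no other
implications are nested.

\begin{corollary}\label{co:tnorm}
  For any left-continuous t-norm $\otimes$, the logic $\RFAL(\{\otimes\})$ is
  axiomatizable iff\/ $\LL$ is isomorphic to $\Luk$.
\end{corollary}

\begin{remark}\label{re:periodic}
  Let $\LL=\Gog$ and $0<d<1$. Choose an increasing homeomorphism $g$ of
  $[d,1]$ without fixed points in $(d,1)$, and put
  \begin{align*}
    f_d(0)=0,\qquad f_d(d^mx)=d^mg(x)\quad(x\in[d,1],\ m=0,1,\ldots).
  \end{align*}
  Then $f_d$ is an increasing homeomorphism of $[0,1]$ which commutes with
  $\sigma_d$. If it commutes with $\sigma_c$ for some $c\in(0,1)$, then
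  $x\geq c$ iff $f_d(x)\geq c$. Hence $f_d(c)=c$, and $c$ is a power of $d$.
  Theorem~\ref{th:main} now has two consequences.

  (a) Each of $f_{1/2}$ and $f_{1/3}$ can be added to RFAL, but the two cannot
  be added together.

  (b) No axiomatizable extension over $\Gog$ is maximal. If the members of
  $\F$ commute with $\sigma_d$, then $f_{d^2}$ can be added to $\F$. It is not
  the value of a term of $\RFAL(\F)$, because it does not commute with
  $\sigma_d$.
\end{remark}

Neither phenomenon occurs inside R$\Pi$L.

\begin{theorem}\label{th:definable}
  Let $\LL=\Gog$.
  \begin{itemize}
  \item[(i)] If $\F$ consists of semialgebraic connectives, then $\RFAL(\F)$
    is axiomatizable iff all members of $\F$ are homogeneous.
  \item[(ii)] A monotone definable connective $f$ is homogeneous iff it is
    identically $0$ or there is a finite nonempty set $Z_0\subseteq\RatL^k$
    such that
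    \begin{align}
      f(x_1,\ldots,x_k)=
      \textstyle\bigvee_{z\in Z_0}\bigwedge_{i=1}^{k}(z_i\rightarrow x_i).
      \label{eq:lattice}
    \end{align}
  \item[(iii)] A subset of $[0,1]^\Var$ is the set of models of a theory of
    $\RFAL(\{\vee,\mathbf{0}\})$ iff it is topologically closed and is closed
    under $\sigma_c$ for all $c\in(0,1]$. Every theory of an axiomatizable
    $\RFAL(\F)$ with semialgebraic connectives has the same models as some
    theory of $\RFAL(\{\vee,\mathbf{0}\})$.
  \end{itemize}
\end{theorem}

Thus the homogeneous definable connectives give the largest axiomatizable
extension of RFAL by connectives of R$\Pi$L, and $\RFAL(\{\vee,\mathbf{0}\})$
is, up to equivalence of terms, the largest one by monotone connectives of
R$\Pi$L.

\begin{remark}
  Monotonicity cannot be dropped from (ii). Put
  \begin{align*}
    f(x,y)=\rho(x,y)\rightarrow(x\vee y),\qquad
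    \rho(x,y)=\bigl((x\rightarrow y)\wedge(y\rightarrow x)\bigr)\vee\tfrac12.
  \end{align*}
  This $f$ is continuous, since $\rho$ is continuous away from the origin and
  $f(x,y)\leq2(x\vee y)$. If $c>x\vee y$, then applying $\sigma_c$ to $x$ and
  $y$ does not change $\rho$. If $c\leq x\vee y$, both sides of the
  commutation identity equal $1$. So $f$ is homogeneous, but
  $f(\frac12,\frac14)=1>f(\frac12,\frac12)$.
\end{remark}

We now describe a calculus for homogeneous connectives. Let $I$ be a finite
nonempty set. A \emph{box} in $[0,1]^I$ is a set
\begin{align}
  R=\{x\in[0,1]^I;\ a_i\leq x_i\text{ for }i\in I,\text{ and }
  x_j<b_j\text{ for }j\in J\},\label{eq:box}
\end{align}
where $J\subseteq I$ and all $a_i$ and $b_j$ are in $\RatL$. For $\F$
containing $\vee$, the calculus $\mathcal{D}_\F$ has four parts, in which
$s,t,u$ range over terms.
\begin{itemize}
\item[(Lat)] The axioms $t\Rightarrow t$, $s\wedge t\Rightarrow s$,
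  $s\wedge t\Rightarrow t$, $s\Rightarrow s\vee t$, $t\Rightarrow s\vee t$, and
  $s\wedge(t\vee u)\Rightarrow(s\wedge t)\vee(s\wedge u)$. The rules:
  from $s\Rightarrow t$ and $t\Rightarrow u$ infer $s\Rightarrow u$;
  from $s\Rightarrow t$ and $s\Rightarrow u$ infer $s\Rightarrow t\wedge u$;
  from $s\Rightarrow u$ and $t\Rightarrow u$ infer $s\vee t\Rightarrow u$.
\item[(Sh)] The axioms $t\Rightarrow1\sh t$, $s\Rightarrow0\sh t$, and
  $b\sh t\Rightarrow a\sh t$ for $a\leq b$.
\item[(Mul)] From $s\Rightarrow t$ infer $a\sh s\Rightarrow a\sh t$.
\item[(Box)] Let $g$ be $\wedge$, a shift by a rational degree, or a member of
  $\F$, of arity $k$. Let $I=\{0,\ldots,k\}$, and suppose that the box
  \eqref{eq:box} contains no point with $x_0=g(x_1,\ldots,x_k)$. For any terms
  $t_1,\ldots,t_k$, let $t_0$ be the term which applies $g$ to them. Then
  \begin{align*}
    \textstyle\bigwedge_{i\in I}(a_i\sh t_i)\Rightarrow
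    u\vee\bigvee_{j\in J}(b_j\sh t_j)
  \end{align*}
  is an axiom. If $J=\emptyset$, its consequent is $u$.
\end{itemize}
The rule (Mul) is the multiplication rule of~\cite{Vy} in our notation. For
definable connectives over $\Gog$, the side condition of (Box) is decidable by
Tarski's decision procedure for the real field.

\begin{theorem}\label{th:calculus}
  Let $\LL$ satisfy \eqref{eq:C}, and let $\F$ be a set of homogeneous
  connectives which contains $\vee$. Then $\mathcal{D}_\F$ is Pavelka complete
  for $\RFAL(\F)$.
\end{theorem}

\section{Proofs and Notes}\label{sec:proofs}

Unless stated otherwise, $\otimes$ is any left-continuous t-norm. We call
$\RFAL(\F)$ \emph{compact} if, for all $\Sigma$ and $\varphi$,
\begin{align}
  \|\varphi\|_\Sigma=\textstyle\bigvee\{\|\varphi\|_\Gamma;\,
  \Gamma\subseteq\Sigma\text{ is finite}\}.\label{eq:compact}
\end{align}
The inequality ``$\geq$'' always holds. Compactness is inherited when $\F$ is
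replaced by a subset.

\begin{lemma}\label{le:compact}
  $\RFAL(\F)$ is axiomatizable iff it is compact.
\end{lemma}
\begin{proof}
  In a finitary calculus, $|\varphi|_\Sigma$ is the supremum of
  $|\varphi|_\Gamma$ over finite $\Gamma\subseteq\Sigma$. So Pavelka
  completeness gives \eqref{eq:compact}. Conversely, take as rules all
  $\langle\Gamma,\varphi\rangle$ with $\Gamma$ finite and
  $\|\varphi\|_\Gamma=1$. Then $\Sigma\vdash s\Rightarrow c\sh t$ iff
  $c\leq\|s\Rightarrow t\|_\Gamma$ for some finite $\Gamma\subseteq\Sigma$.
  Hence the provability degree is the right-hand side of \eqref{eq:compact}.
\end{proof}

Fix a nonprincipal ultrafilter on the positive integers. A \emph{sequence} is
a sequence $x=(x_n)$ of degrees in $[0,1]$, and operations act on sequences
componentwise. A property holds \emph{almost everywhere} (a.e.) if the set of
indices at which it holds belongs to the ultrafilter. We write $\lim$ for the
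limit along the ultrafilter. It exists in $[0,1]$ and in $[0,\infty]$, and it
commutes with continuous functions.

The next lemma says that, in a compact logic, two sequences whose residuum
stays away from $1$ are separated by a limit of shifts which preserves the
connectives.

\begin{lemma}\label{le:reflect}
  Let $\RFAL(\F)$ be compact and let $\F$ be countable. Let $X$ be a countable
  set of sequences, and let $u,v\in X$ satisfy $\lim(u\rightarrow v)<1$. Then
  there is a sequence $c$ such that the map
  \begin{align*}
    h(x)=\lim(c\rightarrow x),
  \end{align*}
  defined on all sequences, satisfies $h(u)>h(v)$ and
  \begin{align}
    h(f(x^1,\ldots,x^k))=f(h(x^1),\ldots,h(x^k))\label{eq:hom}
  \end{align}
  for all $f\in\F$ and $x^1,\ldots,x^k\in X$.
\end{lemma}
\begin{proof}
  Choose a map of $\Var$ onto $X$, and let $e_n(p)$ be the $n$th member of the
  sequence assigned to $p$. For a term $t$, let $\hat t$ be the sequence
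  $(t(e_n))$. Choose variables $p,q$ with $\hat p=u$ and $\hat q=v$, and put
  \begin{align*}
    \Sigma=\{s\Rightarrow t;\ \hat s\leq\hat t\text{ a.e.}\}.
  \end{align*}
  If $\Gamma\subseteq\Sigma$ is finite, then almost all $e_n$ are models of
  $\Gamma$, so $\|p\Rightarrow q\|_\Gamma\leq\lim(u\rightarrow v)$. By
  compactness $\|p\Rightarrow q\|_\Sigma<1$. Thus $\Sigma$ has a model $e$ with
  $e(p)>e(q)$.

  There are countably many terms. Let $s_1,s_2,\ldots$ list those whose value
  under $e$ is $1$, and let $t_1,t_2,\ldots$ list the others, with repetitions
  allowed. Both lists are nonempty, since they contain $0\sh p$ and $q$,
  respectively. No formula $s_i\Rightarrow t_j$ is in $\Sigma$, because $e$ is
  a model. Therefore, for each $m$, the inequality
  \begin{align}
    \min_{i\leq m}s_i(e_n)>\max_{i\leq m}t_i(e_n)\label{eq:gap}
  \end{align}
  holds for almost all $n$. Let $m(n)$ be the largest $m\leq n$ which satisfies
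  \eqref{eq:gap}, or $1$ if there is none, and put
  $c_n=\min_{i\leq m(n)}s_i(e_n)$. For each $m$ and almost all $n$, we have
  $m(n)\geq m$ and \eqref{eq:gap} holds for $m(n)$. Hence
  $\hat t_m<c\leq\hat s_m$ a.e. In other words, a term $t$ satisfies $t(e)=1$
  iff $c\leq\hat t$ a.e.

  Applying this to $a\sh t$ for $a\in\RatL$, we get
  \begin{align*}
    a\leq t(e)\quad\text{iff}\quad c\leq a\rightarrow\hat t\ \text{ a.e.}
    \quad\text{iff}\quad a\leq c\rightarrow\hat t\ \text{ a.e.}
  \end{align*}
  Since $\RatL$ is dense, $t(e)=h(\hat t)$ for every term $t$. This gives
  $h(u)>h(v)$, and it gives \eqref{eq:hom} when $t$ is $f$ applied to
  variables.
\end{proof}

\begin{lemma}\label{le:cont}
  If $\RFAL(\F)$ is compact, then $\sigma_a$ is continuous for every
  $a\in\RatL$, and every $f\in\F$ is continuous.
\end{lemma}
\begin{proof}
  Let $x>0$. The theory
  $\{0\sh p\Rightarrow b\sh p;\ b\in\RatL,\ b<x\}$ says that $p$ has value at
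  least $x$. It entails $0\sh p\Rightarrow a\sh p$ to degree $a\rightarrow x$,
  while each finite part does so to degree at most $a\rightarrow b$ for some
  $b<x$. By \eqref{eq:compact}, $\sigma_a$ is continuous from the left. It is
  continuous from the right because it preserves infima.

  Let $f\in\F$ be $k$-ary. Call degrees $x,y$ \emph{$r$-close} if
  $r\otimes x\leq y$ and $r\otimes y\leq x$. Fix $\theta<1$. The theory
  \begin{align*}
    \{p_i\Rightarrow r\sh q_i,\ q_i\Rightarrow r\sh p_i;\
    1\leq i\leq k,\ r\in\RatL,\ r<1\}
  \end{align*}
  forces $p_i$ and $q_i$ to have equal values. So it entails
  $f(p_1,\ldots,p_k)\Rightarrow f(q_1,\ldots,q_k)$ to degree $1$, and some
  finite part entails this formula to degree at least $\theta$. Hence there is
  a rational $r\in[\theta,1)$ such that $f$ maps componentwise $r$-close tuples
  to $\theta$-close degrees.

  Suppose that sequences $x^1,\ldots,x^k$ converge to $\xi_1,\ldots,\xi_k$ and
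  that $f(x^1,\ldots,x^k)$ converges to $\eta$. It suffices to show
  $\eta=f(\xi)$. Apply Lemma~\ref{le:reflect} to $\{f\}$, with $u$ and $v$ the
  constant sequences $1$ and $r$, and $X=\{u,v,x^1,\ldots,x^k\}$. Since
  $h(v)<1$, we have $c>r$ a.e. As $\sigma_r$ is continuous, every sequence $x$
  satisfies
  \begin{align*}
    \lim x\leq h(x)\leq r\rightarrow\lim x.
  \end{align*}
  Thus $h(x)$ and $\lim x$ are $r$-close. It follows that the common value of
  the two sides of \eqref{eq:hom} is $\theta$-close both to $\eta$ and to
  $f(\xi)$. So $\eta$ and $f(\xi)$ are $(\theta\otimes\theta)$-close for every
  $\theta<1$. By left-continuity of $\otimes$, they are equal.
\end{proof}

\begin{lemma}\label{le:symmetry}
  Let $\LL$ be isomorphic to $\Gog$ and let $\RFAL(\F)$ be compact. Then there
  is $d\in(0,1)$ such that all members of $\F$ commute with $\sigma_d$.
\end{lemma}
\begin{proof}
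  We use only Lemma~\ref{le:reflect} and the continuity of the members of $\F$.
  Neither conclusion refers to the rational constants, so both are preserved by
  the isomorphism and we may calculate in $\Gog$.

  First let $\F$ be countable. For a sequence $x$, put
  $\ell(x)=\lim nx_n\in[0,\infty]$. For a positive rational $q$, let $w^q$ be
  the sequence with $w^q_n=\min\{1,q/n\}$, and let $X$ be the set of all $w^q$.
  We have $\ell(w^q)=q$ and $\lim(w^q\rightarrow w^{q/2})=\frac12$.

  Apply Lemma~\ref{le:reflect} with $u=w^q$ and $v=w^{q/2}$, and put
  $\lambda=\ell(c)$. If $\lambda=\infty$, then $h(u)=0$. If $\lambda\leq q/2$,
  then $h(v)=1$. Both contradict $h(u)>h(v)$. Hence $q/2<\lambda<\infty$, and
  for every sequence $x$,
  \begin{align}
    h(x)=\min\{1,\ell(x)/\lambda\}.\label{eq:scale}
  \end{align}
  Do this twice: first with $q=1$, obtaining $h_1$ and $\lambda_1$, and then
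  with some $q>2\lambda_1$, obtaining $h_2$ and $\lambda_2>\lambda_1$. Put
  $d=\lambda_1/\lambda_2\in(0,1)$. By \eqref{eq:scale},
  $h_1=\sigma_d\circ h_2$. For $f\in\F$ and a tuple $x$ of members of $X$,
  equation \eqref{eq:hom} for $h_2$ and for $h_1$ gives
  \begin{align*}
    \sigma_d(f(h_2(x)))=\sigma_d(h_2(f(x)))=h_1(f(x))=f(h_1(x))
    =f(\sigma_d(h_2(x))).
  \end{align*}
  By \eqref{eq:scale}, $h_2(X)$ is dense in $[0,1]$. Since $f$ and $\sigma_d$
  are continuous, they commute.

  Now let $\F$ be arbitrary. For $f\in\F$, the set of $d\in(0,1)$ such that $f$
  does not commute with $\sigma_d$ is open. If these sets covered $(0,1)$,
  countably many of them would do so, contrary to the countable case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  By Lemma~\ref{le:compact}, we may replace axiomatizability by compactness.
  Suppose that $\RFAL(\F)$ is compact. Its connectives are continuous by
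  Lemma~\ref{le:cont}. If $\LL$ is isomorphic to neither $\Luk$ nor $\Gog$,
  there are $u\in(0,1)$ and a rational $a\in(0,u]$ with $a\otimes u=a$. Then
  $a\rightarrow b<u$ for all $b<a$, whereas $a\rightarrow a=1$. This
  contradicts Lemma~\ref{le:cont}. So $\LL$ is isomorphic to $\Luk$ or $\Gog$,
  and in the second case Lemma~\ref{le:symmetry} gives (ii).

  For the converse, the argument does not depend on which degrees have
  constants, so we may assume that $\LL$ is $\Luk$ or $\Gog$. Every term is
  a continuous function on the compact space $[0,1]^\Var$, and hence the models
  of any theory form a closed set. Let $\varphi$ be $s\Rightarrow t$, and let
  $r\leq1$ be greater than the right-hand side of \eqref{eq:compact}. Every
  finite $\Gamma\subseteq\Sigma$ then has a model $e$ with $\|\varphi\|_e<r$.
  We need a model of $\Sigma$ with $\|\varphi\|_e\leq r$.

  In case (i), the residuum is continuous. The sets
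  \begin{align*}
    \{e;\ e\text{ is a model of }\Gamma\text{ and }\|\varphi\|_e\leq r\}
  \end{align*}
  are closed and have the finite intersection property, so they have a common
  point.

  In case (ii), all terms commute with $\sigma_d$ and hence with
  $\sigma_{d^m}$ for $m\geq0$. So these shifts map models to models. Let $e$ be
  a model of $\Gamma$ with $\|\varphi\|_e<r$. Then $s(e)>0$ and $t(e)<rs(e)$.
  Choose $m\geq0$ with $d^{m+1}<s(e)\leq d^m$ and put $e'=\sigma_{d^m}(e)$.
  Then $s(e')=s(e)/d^m>d$ and $t(e')=t(e)/d^m<rs(e')$. Therefore the closed
  sets
  \begin{align*}
    \{e;\ e\text{ is a model of }\Gamma,\ s(e)\geq d,\ t(e)\leq rs(e)\}
  \end{align*}
  have the finite intersection property. A common point is the required model.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:tnorm}]
  If $\RFAL(\{\otimes\})$ is axiomatizable, then $\otimes$ is continuous by
  Lemmas~\ref{le:compact} and~\ref{le:cont}, so Theorem~\ref{th:main} applies.
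  Case (ii) is impossible, since in $\Gog$ we have
  $\sigma_d(d\cdot d)=d\neq1=\sigma_d(d)\cdot\sigma_d(d)$. The converse is
  case~(i).
\end{proof}

\begin{remark}
  The negative direction of Theorem~\ref{th:main} uses only
  \eqref{eq:compact}. It therefore applies to any notion of graded proof in
  which a proof depends on finitely many hypotheses, including the weighted
  proofs of~\cite{Pav}.
\end{remark}

The remaining proofs use boxes. We say that the box \eqref{eq:box}
\emph{surrounds} a point $x$ if it contains $x$ and, for each $i\in I$, either
$a_i<x_i$ or $a_i=0$. Every neighborhood of $x$ contains a box surrounding $x$:
take $J=\{j;\,x_j<1\}$ and choose the bounds close enough to $x$.

\begin{lemma}\label{le:box}
  Let $M\subseteq[0,1]^I$ be closed under $\sigma_c$ for all $c\in(0,1]$, and
  let $M$ be disjoint from the box \eqref{eq:box}. Then every $x\in M$
  satisfies
  \begin{align*}
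    \textstyle\bigwedge_{i\in I}(a_i\rightarrow x_i)\leq
    \bigvee_{j\in J}(b_j\rightarrow x_j),
  \end{align*}
  where the empty join is $0$.
\end{lemma}
\begin{proof}
  Let $c$ be the left-hand side. We may assume $c>0$. Then $\sigma_c(x)\in M$
  and $a_i\leq\sigma_c(x_i)$ for all $i\in I$. Since $\sigma_c(x)$ is not in the
  box, some $j\in J$ satisfies $b_j\leq\sigma_c(x_j)$, i.e.,
  $c\leq b_j\rightarrow x_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:definable}]
  (i) Homogeneity is sufficient by Theorem~\ref{th:main}. Conversely, let
  $\RFAL(\F)$ be axiomatizable and $f\in\F$. Then $f$ is continuous. The set
  $E$ of all $c\in(0,1]$ such that $f$ commutes with $\sigma_c$ is a finite
  union of points and intervals. By Theorem~\ref{th:main}, it contains all
  powers of some $d\in(0,1)$, so it contains an interval $(0,\varepsilon)$. Let
  $c\in(0,1]$ and $b\in(0,\varepsilon)$. Since $b,bc\in E$,
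  \begin{align*}
    \sigma_c(f(\sigma_b(x)))=\sigma_{bc}(f(x))=f(\sigma_c(\sigma_b(x)))
  \end{align*}
  for all $x\in[0,1]^k$. The shift $\sigma_b$ maps $[0,1]$ onto itself, so
  $c\in E$.

  (ii) The zero function and the functions \eqref{eq:lattice} are homogeneous.
  Conversely, let $f$ be monotone, definable, homogeneous, and not identically
  $0$. Then $f(1,\ldots,1)>0$. If $c=\min_ix_i>0$, then
  $\sigma_c(f(x))=f(1,\ldots,1)$, so $f(x)>0$.

  By induction on a formula defining $f$, there is a finite set $G$ of
  monomials $qx_1^{m_1}\cdots x_k^{m_k}$, with $q$ positive rational and the
  $m_i$ integers, such that at each point of $(0,1)^k$ the value of $f$ is $0$
  or the value of a member of $G$. Let $D$ be the dense open set of points of
  $(0,1)^k$ at which the members of $G$ take distinct values. By continuity,
  $f$ agrees with a single member of $G$ near each $x\in D$.

  Suppose that $x\in D$ and $f(x)<1$, and consider this monomial. Monotonicity
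  gives $m_i\geq0$ for all $i$. Commutation with $\sigma_c$ for $c$ close to
  $1$ gives $\sum_im_i=1$. So the monomial is $qx_i$ for some $i$. We claim
  that $q\geq1$. Otherwise choose $c$ with $qx_i<c<x_i$. A small change of
  $x_i$ leaves $\sigma_c(x)$ unchanged but changes
  $\sigma_c(f(x))=qx_i/c$, which contradicts homogeneity. Thus
  $f(x)=a\rightarrow x_i$ with $a=1/q\in\RatL$. If $f(x)=1$, then
  $f(x)=0\rightarrow x_1$. Hence there is a finite set $K\subseteq\RatL$
  containing $0$ such that
  \begin{align}
    f(x)\in\{a\rightarrow x_i;\ a\in K,\ 1\leq i\leq k\}\label{eq:select}
  \end{align}
  for all $x\in D$. By continuity, \eqref{eq:select} holds on all of $[0,1]^k$.

  Let $Z=f^{-1}(1)$. For $c>0$, we have $c\leq f(x)$ iff $\sigma_c(x)\in Z$, so
  $Z$ is nonempty. It is a compact upper set, and hence it is the upward
  closure of the set $Z_0$ of its minimal points. Let $z\in Z_0$ and $z_i>0$.
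  Replace $z_i$ by $y<z_i$ and let $y$ tend to $z_i$. The values of $f$ are
  less than $1$ and tend to $1$. The candidates in \eqref{eq:select} which
  involve the other coordinates are finitely many constants. So there is
  $a\in K$ such that $a\rightarrow y$ is less than $1$ and tends to $1$ along
  a sequence of such $y$. This forces $z_i=a$. Thus $Z_0\subseteq K^k$.
  Finally, for $c>0$,
  \begin{align*}
    c\leq f(x)\quad\text{iff}\quad z\leq\sigma_c(x)\text{ for some }z\in Z_0
    \quad\text{iff}\quad
    c\leq\textstyle\bigvee_{z\in Z_0}\bigwedge_i(z_i\rightarrow x_i),
  \end{align*}
  which proves \eqref{eq:lattice}.

  (iii) If all connectives are homogeneous, then all terms are continuous and
  commute with $\sigma_c$ for $c>0$. So the models of a theory form a set with
  the two closure properties. Conversely, let $M$ have these properties and let
  $e\notin M$. There are a finite nonempty $I\subseteq\Var$ and a box
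  \eqref{eq:box} which contains the restriction of $e$ to $I$ and is disjoint
  from the projection of $M$ to $I$. By Lemma~\ref{le:box}, the formula
  \begin{align*}
    \textstyle\bigwedge_{p\in I}(a_p\sh p)\Rightarrow
    \mathbf{0}(q)\vee\bigvee_{p\in J}(b_p\sh p),
  \end{align*}
  where $q$ is any variable, has value $1$ on $M$. Under $e$, its antecedent
  has value $1$ and its consequent does not. These formulas, one for each
  $e\notin M$, form a theory whose set of models is $M$. The last claim now
  follows from (i).
\end{proof}

The next proof recovers truth degrees from a two-valued assignment to threshold
statements, an idea which goes back to Scott~\cite{Sc}.

\begin{proof}[Proof of Theorem~\ref{th:calculus}]
  The graph of each operation $g$ in (Box) is closed under $\sigma_c$ for
  $c>0$. By Lemma~\ref{le:box}, the axioms (Box) have value $1$ under every
  evaluation. So do the other axioms, and the rules preserve value $1$. Hence
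  $|\varphi|_\Sigma\leq\|\varphi\|_\Sigma$.

  For the converse, it suffices to show that
  $\Sigma\nvdash s\Rightarrow c\sh t$ implies
  $\|s\Rightarrow t\|_\Sigma\leq c$. By (Lat), the terms modulo provable
  equivalence form a distributive lattice. The prime filter theorem gives
  a prime filter which contains $s$ but not $c\sh t$. Regard it as a set $P$ of
  terms, and for each term $w$ put
  \begin{align*}
    v(w)=\textstyle\bigvee\{a\in\RatL;\ a\sh w\in P\}.
  \end{align*}
  By (Sh), $a\sh w\in P$ whenever $a<v(w)$ or $a=0$. By definition,
  $b\sh w\notin P$ whenever $b>v(w)$.

  Let $t_0$ be the term which applies an operation $g$ to $t_1,\ldots,t_k$, and
  suppose that $v(t_0)\neq g(v(t_1),\ldots,v(t_k))$. The graph of $g$ is
  topologically closed, so some box disjoint from it surrounds the point
  $(v(t_0),\ldots,v(t_k))$. Consider the corresponding axiom (Box) with
  $u=c\sh t$. Its antecedent is in $P$, and none of the disjuncts of its
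  consequent is in $P$. This contradicts primeness.

  Therefore $v(w)=w(e)$ for all terms $w$, where $e$ is the restriction of $v$
  to $\Var$. If $w\Rightarrow w'$ is in $\Sigma$, then (Mul) gives
  $v(w)\leq v(w')$, so $e$ is a model of $\Sigma$. Since $s\in P$, (Sh) gives
  $s(e)=1$. Since $c\sh t\notin P$, we have $t(e)\leq c$. Thus
  $\|s\Rightarrow t\|_e\leq c$.
\end{proof}

\section{Least Models of Finite Theories}\label{sec:finite}

In this section, $\LL$ satisfies \eqref{eq:C}. We use the notation
of~\cite{Vy} for the original logic. Its formulas are written $A\Rightarrow B$,
where $A,B\colon\Var\to\RatL$ have finite support. The map $A$ stands for
a term with value
\begin{align*}
  S(A,e)=\textstyle\bigwedge_{p\in\Var}(A(p)\rightarrow e(p)).
\end{align*}
The symbols $\subseteq$ and $\cup$ and the multiple $c\otimes B$ are understood
pointwise. Thus $e$ is a model of $A\Rightarrow B$ iff
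$S(A,e)\otimes B\subseteq e$. For a theory $\Sigma$ of such formulas, put
\begin{align*}
  e^0_\Sigma=e,\qquad
  e^{n+1}_\Sigma=e^n_\Sigma\cup
  \textstyle\bigcup\{S(A,e^n_\Sigma)\otimes B;\ A\Rightarrow B\in\Sigma\},
  \qquad
  e^\omega_\Sigma=\bigcup_{n}e^n_\Sigma.
\end{align*}
Under \eqref{eq:C}, $e^\omega_\Sigma$ is the least model of $\Sigma$ containing
$e$~\cite[Lemma~9]{Vy}. For finite $\Sigma$ and rational $e$, the iteration was
shown to stop over $\Luk$ and over $\Gog$ by two separate
arguments~\cite[Lemma~11]{Vy}. We show that \eqref{eq:C} alone makes it stop.
The proof lowers a set of coordinates of the limit by a common factor.
A similar test for least fixed points over MV-algebras is used in~\cite{BEKP}.

\begin{lemma}\label{le:stop}
  Let $\LL$ satisfy \eqref{eq:C}. For every finite theory $\Sigma$ of formulas
  $A\Rightarrow B$ and every evaluation $e$, there is $n$ such that
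  $e^\omega_\Sigma=e^n_\Sigma$.
\end{lemma}
\begin{proof}
  If $y<a\otimes x$, then $a\rightarrow y<x$. By \eqref{eq:C}, it follows that
  \begin{align}
    a\rightarrow(a\otimes x)=x\quad\text{whenever }a\otimes x>0.
    \label{eq:cancel}
  \end{align}
  Write $e^n=e^n_\Sigma$ and $g=e^\omega_\Sigma$. Let $N$ be the set of
  variables $p$ with $e^n(p)<g(p)$ for all $n$. Only the finitely many
  variables of $\Sigma$ change their values. Hence $N$ is finite, and $e^n$
  agrees with $g$ outside $N$ for all large $n$. Suppose that $N$ is nonempty.

  Call $A\Rightarrow B\in\Sigma$ \emph{tight} if $S(A,g)\otimes A(p)=g(p)$ for
  some $p\in N$. If the formula is not tight, then $S(A,g)\otimes A(p)<g(p)$
  for all $p\in N$. So $S(A,g)\otimes A\subseteq e^n$ for all large $n$, and
  therefore $S(A,g)\otimes B\subseteq e^{n+1}$. Choose $m$ such that
  $S(A,g)\otimes B\subseteq e^m$ for all formulas of $\Sigma$ which are not
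  tight.

  By left-continuity, there is $r<1$ with $e^m(p)<r\otimes g(p)$ for all
  $p\in N$. Let $g'(p)=r\otimes g(p)$ for $p\in N$, and let $g'(p)=g(p)$
  otherwise. Then $e^m\subseteq g'\subseteq g$ and $r\otimes g\subseteq g'$.
  For $p\in N$ we have $g'(p)>0$, so \eqref{eq:cancel} gives
  $g(p)\rightarrow g'(p)=r$. In particular, $g'\neq g$.

  We show that $g'$ is a model of $\Sigma$. Let $A\Rightarrow B\in\Sigma$ and
  $c=S(A,g)$. If the formula is not tight, then
  $S(A,g')\otimes B\subseteq c\otimes B\subseteq e^m\subseteq g'$. If it is
  tight because of $p\in N$, then \eqref{eq:cancel} gives
  \begin{align*}
    S(A,g')\leq A(p)\rightarrow g'(p)
    =A(p)\rightarrow(A(p)\otimes c\otimes r)=c\otimes r.
  \end{align*}
  Hence $S(A,g')\otimes B\subseteq r\otimes c\otimes B\subseteq r\otimes g
  \subseteq g'$. So $g'$ is a model which contains $e$ and lies strictly below
  the least such model. This contradiction shows that $N$ is empty.
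\end{proof}

\begin{theorem}\label{th:finite}
  Let $\LL$ be rationally closed and satisfy \eqref{eq:C}. For every finite
  theory $\Sigma$ and formula $\varphi$ of $\RFAL(\{\vee\})$, the degree
  $\|\varphi\|_\Sigma$ is rational. If $\otimes$ and $\rightarrow$ are
  computable on $\RatL$, then this degree can be computed from $\Sigma$ and
  $\varphi$, and provability from finite theories in the calculus
  of~\cite{Vy} is decidable.
\end{theorem}
\begin{proof}
  Shifts distribute over $\wedge$ and $\vee$, and rational shifts compose to
  rational shifts. So each term can be rewritten as a finite disjunction of
  terms with values $S(A,e)$. Since $[0,1]$ is a chain, $e$ is a model of
  $\bigvee_iA_i\Rightarrow\bigvee_jB_j$ iff for each $i$ there is $j$ such that
  $e$ is a model of $A_i\Rightarrow B_j$. By going through all such choices, we
  obtain finitely many finite theories $\Gamma$ of the original logic whose
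  models together are exactly the models of $\Sigma$.

  Write $\varphi$ as $\bigvee_iA_i\Rightarrow t$, so that
  $\|\varphi\|_e=\min_i(S(A_i,e)\rightarrow t(e))$. Let $e$ be a model of
  $\Gamma$ and put $c=S(A_i,e)$. Then $\sigma_c(e)$ is a model of $\Gamma$
  containing $A_i$, and $t(\sigma_c(e))=c\rightarrow t(e)$. As $t$ is monotone,
  $c\rightarrow t(e)\geq t((A_i)^\omega_\Gamma)$, with equality for
  $e=(A_i)^\omega_\Gamma$. Therefore
  \begin{align*}
    \|\varphi\|_\Sigma=\min_{\Gamma,\,i}\ t\bigl((A_i)^\omega_\Gamma\bigr).
  \end{align*}
  By Lemma~\ref{le:stop}, each $(A_i)^\omega_\Gamma$ is obtained by iterating
  until two successive stages agree. All stages are rational and have finite
  support. This proves the claims about the degree.

  For a finite theory $\Sigma$ of the original logic, the calculus
  of~\cite{Vy} proves $A\Rightarrow A^n_\Sigma$ for all
  $n$~\cite[Lemma~12]{Vy}. If $B\subseteq A^\omega_\Sigma$, then
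  Lemma~\ref{le:stop} gives $B\subseteq A^n_\Sigma$ for some $n$. The calculus
  then proves $A\Rightarrow B$ by a cut with the axiom
  $A^n_\Sigma\Rightarrow B$. Conversely, if it proves $A\Rightarrow B$, then
  $B\subseteq A^\omega_\Sigma$ by soundness. This inclusion is decidable when
  the operations are computable.
\end{proof}

\begin{remark}
  Theorem~\ref{th:finite} covers discontinuous, non-Archimedean t-norms. For an
  example, represent $x\in(0,1]$ by the pair $(m,\xi)$ with $1/x=1+m+\xi$, where
  $m\geq0$ is an integer and $\xi\in[0,1)$. Let the product of $(m,\xi)$ and
  $(m',\xi')$ be $(m+m',\xi+\xi'-\xi\xi')$, and let $0$ be absorbing. This is
  a form of the cancellative t-norm of H\'ajek~\cite{Ha}. It is rationally
  closed, and its operations are computable on the rationals. It satisfies
  \eqref{eq:C} because each $\sigma_c$ with $c>0$ is monotone and maps $[0,1]$
  onto itself.
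\end{remark}

\subsubsection*{Conclusion}
For continuous t-norms, we have determined all sets of connectives which can be
added to RFAL while keeping a finitary Pavelka-complete calculus. Over the
product algebra, such a calculus exists exactly when the connectives are
continuous and share a nontrivial shift as a symmetry. Among the monotone
connectives of R$\Pi$L, only disjunction and falsum remain to be added. Our
calculus is explicit for homogeneous connectives, while in the other positive
cases it consists of all valid finitary rules. For discontinuous t-norms, we
have shown that continuity of the connectives is necessary and that, under
\eqref{eq:C}, homogeneity is sufficient. An exact criterion for those t-norms
is left open.

\end{document}
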